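\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\FCP}{\mathrm{FCP}_m^{(n)}}
\newcommand{\Fcal}{F_{\mathrm{cal}}}
\newcommand{\Ftest}{F_{\mathrm{test}}}
\newcommand{\cvloi}{\overset{\mathcal{L}}{\longrightarrow}}

\title{A counting proof of the Brownian bridge limit\\ in conformal inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gazin (2024) proved that the false coverage proportion of split conformal
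prediction, with $n$ calibration points and $m$ test points, fluctuates like a
Brownian bridge when $n$ and $m$ tend to infinity at arbitrary relative speeds.
We give a short direct proof. The histogram of the conformal $p$-values is
uniformly distributed, so the probability mass function of the increments is a
product of linear factors. A second-order expansion of the logarithm shows that
this product is asymptotically Gaussian, and Doob's inequality controls the
oscillations. The proof uses no Donsker theorem, delta method or random change of
time, and it needs neither the central limit theorem nor Stirling's formula.
Donsker's theorem and the limit under distribution shift follow from it.
\end{abstract}

\noindent\textbf{Keywords:} Brownian bridge, conformal prediction, false coverage
proportion, functional central limit theorem, random composition.

\section{Introduction}

\subsection{Background}

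Split conformal prediction \citep{PPVG02,VGS05} turns a score function into
prediction sets by ranking each new score among $n$ calibration scores. If the
scores are exchangeable, the set built at level $t$ misses its target with
probability at most $t$. When $m$ predictions share one calibration sample, the
quantity of interest is the fraction of sets that miss, called the false coverage
proportion (FCP) and written $\FCP(t)$. The shared sample makes the $m$ errors
dependent.

\subsection{Aim and contributions}

The main theorem of \citet{G24} describes the effect of this dependence. Let
$I(t)=t$ and
\begin{equation}\label{eq:X}
\tau=\tau_{n,m}:=\frac{nm}{n+m},\qquad
X=X_{n,m}:=\sqrt{\tau}\,\bigl(\FCP-I\bigr).
\end{equation}
Then $X$ converges in distribution to a standard Brownian bridge as
$\tau\to\infty$. Our aim is to prove this directly from the law of the FCP. The
contributions are as follows.
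\begin{enumerate}
\item We prove the theorem in its general form (Theorem~\ref{thm:main}): for
exchangeable scores, on the closed interval $[0,1]$, and with no condition on
$n/m$. The argument consists of one count, one Taylor expansion and one
application of Doob's inequality.
\item A single computation covers the regimes $n\ll m$, $n\asymp m$ and
$n\gg m$, so no subsequence is extracted. The rate comes from the identity
$m^2\bigl(\frac1m-\frac1{n+m}\bigr)=\tau$; see \eqref{eq:sumc}.
\item The limit theorems for the uniform empirical and quantile processes, which
are inputs of the original proof, become its boundary cases $n=\infty$ and
$m=\infty$ (Corollary~\ref{cor:donsker}). The limit under distribution shift
then follows (Theorem~\ref{thm:shift}).
\end{enumerate}
Section~\ref{sec:proofs} contains the entire proof of Theorem~\ref{thm:main}. The
two consequences are derived in Appendix~\ref{app}. We do not revisit the
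extensions of \citet{G24} to weighted $p$-values and to novelty detection.

\subsection{Relation to previous work}

The joint law of the conformal $p$-values was identified by \citet{GBR24}. To
obtain the limit, \citet{G24} uses their result to reduce to independent uniform
scores, and splits $X$ into a test term and a calibration term. That proof applies
Donsker's theorem to each sample, the functional delta method to the inverse map,
and the Glivenko--Cantelli theorem together with a lemma on random changes of
time. The two limits are then added along subsequences on which $n/(n+m)$
converges.

The FCP is also a two-sample P--P plot, an object with a long history
\citep{PS68,ACH87}. The shortest argument we know from that literature uses an
identity of Pyke--Shorack type to write $X$ as a two-sample empirical process
evaluated at empirical quantiles, up to a small error. This removes the delta
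method. It still requires the reduction to independent scores, Donsker's theorem
for both samples, uniform consistency of the quantiles and the change of time.
Alternatively, one can check the hypotheses of an invariance principle for
exchangeable summands (\citealp{R64}; \citealp[Section~24]{B68}). Each of these
routes starts from an existing functional limit theorem and transfers it to the
FCP. The textbook proof of such a theorem has two steps, a finite-dimensional
limit and a bound on oscillations. Our observation is that these two steps can be
carried out just as briefly on the FCP itself, so the transfer is unnecessary.

The ingredients are classical. The uniform law of the histogram is the
Bose--Einstein model \citep[Section~II.5]{F68}, recorded for conformal $p$-values
by \citet{GBR24} and \citet{G24}. Dividing probabilities by a central term and
expanding the logarithm is the method of de Moivre and Laplace
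\citep[Chapter~VII]{F68}. The martingale of Section~\ref{sec:osc} is the usual one
for sampling without replacement \citep{S74}.

The closest work in method is that of \citet{BBE10}, who derive the fluctuations
of area-weighted lattice paths in a box from their exact marginals. They use a
$q$-analogue of Stirling's formula, unimodality and a moment criterion for
tightness, and they assume that the aspect ratio of the box (here $n/m$) has a
positive finite limit. \citet{M08} also starts from a histogram to prove Donsker's
theorem for the empirical process, but relies on the invariance principle for
random walks. The particular feature of our argument is the use of blocks of equal
length. The first-order terms then cancel factor by factor, whatever the value of
$n/m$, and the normalising constant never has to be computed.

\section{Preliminaries}

\subsection{Prediction setting}

Let $S_1,\dots,S_n$ be the real-valued calibration scores and $T_1,\dots,T_m$ the
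test scores. The $i$th prediction set at level $t$ misses its target exactly when
the $i$th conformal $p$-value is at most $t$. We therefore take as definitions
\[
p_i:=\frac{1+\#\{k: S_k\ge T_i\}}{n+1},\qquad
\FCP(t):=\frac{\#\{i: p_i\le t\}}{m},\quad t\in[0,1].
\]

\begin{assumption}\label{as:exch}
For every $n$ and $m$, the vector $(S_1,\dots,S_n,T_1,\dots,T_m)$ is exchangeable
and its coordinates are almost surely distinct.
\end{assumption}

This holds in particular for i.i.d.\ scores with a continuous distribution
function. Since $(n\wedge m)/2\le\tau\le n\wedge m$, the condition $\tau\to\infty$
means that both sample sizes tend to infinity. Unless stated otherwise, limits are
taken along an arbitrary sequence of pairs $(n,m)$ with this property.

\subsection{Spaces for process convergence}

The space $D[0,1]$ of c\`adl\`ag functions carries the Skorohod distance, which is
at most the uniform distance. The space $D(0,1)$, used only in
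Theorem~\ref{thm:shift}, carries the local version of this topology. Uniform
convergence on compact subintervals implies convergence there. We write
$\N=\{0,1,\dots\}$, $|y|$ for the Euclidean norm of a vector, and
$\|\xi\|_4=(\E\xi^4)^{1/4}$. Besides dominated convergence, the main proof uses two
textbook facts.
\begin{itemize}
\item \emph{Portmanteau theorem.} In a metric space, $X$ converges in distribution
to $\U$ if $\E\Phi(X)\to\E\Phi(\U)$ for every bounded $1$-Lipschitz function
$\Phi$ \citep[Theorem~2.1 and its proof]{B99}.
\item \emph{Doob's inequality.} Every martingale $(M_k)_{0\le k\le b}$ satisfies
$\bigl\|\max_k|M_k|\bigr\|_4\le\frac43\|M_b\|_4$.
\end{itemize}

\section{Asymptotics for conformal prediction}

\subsection{Main result}

\begin{theorem}[{\citealp[Theorems~3.1 and~5.2]{G24}}]\label{thm:main}
Let Assumption~\ref{as:exch} hold and let $\U$ be a standard Brownian bridge. As
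$\tau_{n,m}\to\infty$,
\[
\sqrt{\tau_{n,m}}\,\bigl(\FCP-I\bigr)\cvloi\U\quad\text{in }D[0,1].
\]
\end{theorem}

The proof is given in Section~\ref{sec:proofs}.

\subsection{Boundary cases and distribution shift}

Let $(U_i)_{i\ge1}$ and $(V_k)_{k\ge1}$ be independent sequences of i.i.d.\
uniform variables on $(0,1)$. Let $V_{(1)}<\dots<V_{(n)}$ be the ordered values of
$V_1,\dots,V_n$, with $V_{(0)}=0$ and $V_{(n+1)}=1$, and set
\[
E_m(t):=\frac{\#\{i\le m:U_i\le t\}}{m},\qquad
Q_n(t):=V_{(\lfloor(n+1)t\rfloor)}.
\]
Sending one sample size to infinity before the other recovers Donsker's theorem
and its classical analogue for quantiles.

\begin{corollary}\label{cor:donsker}
Each of the processes $\alpha_m:=\sqrt m\,(E_m-I)$ and $\beta_n:=\sqrt n\,(Q_n-I)$
converges in distribution in $D[0,1]$ to a standard Brownian bridge.
\end{corollary}

The next statement is Theorem~3.2 of \citet{G24}, with the regularity condition
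placed directly on $G$, as in Appendix~G of that paper.

\begin{theorem}\label{thm:shift}
Let $(S_k)$ and $(T_i)$ be independent i.i.d.\ sequences with distribution
functions $\Fcal$ and $\Ftest$. Suppose that $G(t):=1-\Ftest(\Fcal^{-1}(1-t))$ is
continuously differentiable on $(0,1)$, where $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. Let
$\U$ and $\V$ be independent standard Brownian bridges. If $\tau_{n,m}\to\infty$
and $n/(n+m)\to\sigma^2\in[0,1]$, then
\[
\sqrt{\tau_{n,m}}\,\bigl(\FCP-G\bigr)\cvloi
\sigma\,\U\circ G+\sqrt{1-\sigma^2}\,G'\,\V\quad\text{in }D(0,1).
\]
\end{theorem}

Both statements are deduced from Theorem~\ref{thm:main} in Appendix~\ref{app}.

\section{Proofs}\label{sec:proofs}

Let Assumption~\ref{as:exch} hold. Fix an integer $d\ge4$ and take $n\ge d$. We
compare the vectors $Y$ and $Z$ of increments
\[
Y_j:=X\bigl(\tfrac jd\bigr)-X\bigl(\tfrac{j-1}d\bigr),\qquad
Z_j:=\U\bigl(\tfrac jd\bigr)-\U\bigl(\tfrac{j-1}d\bigr),\qquad 1\le j\le d.
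\]
Both lie in the hyperplane $H:=\{y\in\R^d:\sum_jy_j=0\}$. Writing
$\U(t)=W(t)-tW(1)$ for a Brownian motion $W$ shows that $Z$ is the orthogonal
projection on $H$ of a vector of $d$ independent $\mathcal N(0,1/d)$ variables.
Hence $Z$ has density proportional to $e^{-d|y|^2/2}$ on $H$, and
$\E Z_j^4\le3/d^2$.

\subsection{The histogram of the $p$-values}

For $1\le k\le n+1$, let $N_k$ be the number of $p$-values equal to $k/(n+1)$.

\begin{lemma}\label{lem:hist}
The vector $(N_1,\dots,N_{n+1})$ is uniformly distributed on the elements of
$\N^{n+1}$ with sum $m$. In particular, it is exchangeable.
\end{lemma}

\begin{proof}
List the scores in decreasing order, writing a bar for each calibration score and
a star for each test score. All orderings are equally likely, hence so are all
words with $n$ bars and $m$ stars. Now $N_k$ is the number of stars preceded by
exactly $k-1$ bars. This is a bijection between the words and the elements of
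$\N^{n+1}$ with sum $m$.
\end{proof}

The same bijection shows that the number of elements of $\N^b$ with sum $x$ is
\begin{equation}\label{eq:count}
\binom{x+b-1}{b-1}=\prod_{\ell=1}^{b-1}\frac{x+\ell}{\ell}.
\end{equation}

\subsection{Joint convergence of the increments}

\begin{proposition}\label{prop:incr}
For every continuous function $\varphi:H\to\R$ of at most polynomial growth,
$\E\varphi(Y)\to\E\varphi(Z)$.
\end{proposition}

\begin{proof}
\emph{Exact law.} The interval $(\frac{j-1}d,\frac jd]$ contains $a_j$ of the
points $k/(n+1)$, where $a_j\in\{a,a+1\}$ and $a:=\lfloor(n+1)/d\rfloor$. The event
$Y=y$ says that, for each $j$, this interval contains $x_j:=m/d+my_j/\sqrt\tau$ of
the $p$-values. So $Y$ takes its values in $\Lambda\cap K$, where
\[
\Lambda:=\{y\in H: x_j\in\Z\text{ for all }j\},\qquad
K:=\{y\in H: y_j\ge-\sqrt\tau/d\text{ for all }j\}.
\]
On this set, Lemma~\ref{lem:hist} and \eqref{eq:count} show that $\P(Y=y)$ is
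proportional to $\prod_j\prod_{\ell=1}^{a_j-1}(x_j+\ell)$. Dividing each factor by
$m/d+\ell$, we get
\begin{equation}\label{eq:law}
\P(Y=y)\propto e^{h(y)},\qquad
h(y):=\sum_{j=1}^d\sum_{\ell=1}^{a_j-1}\log(1+c_\ell y_j),\qquad
c_\ell:=\frac{m/\sqrt\tau}{m/d+\ell}.
\end{equation}
The function $h$ is finite and concave on the convex set $K$, and $h(0)=0$. We set
$h=-\infty$ on $H\setminus K$, so that \eqref{eq:law} holds on all of $\Lambda$.

\smallskip
\emph{Expansion.} As a function of real $\ell\ge0$, $c_\ell$ is decreasing and at
most $d/\sqrt\tau$. Since $|a-n/d|\le1$, comparison with an integral gives
\begin{equation}\label{eq:sumc}
\sum_{\ell=1}^{a-1}c_\ell^2
=\int_0^{n/d}c_\ell^2\,\mathrm d\ell+O(\tau^{-1})
=\frac{m^2}{\tau}\Bigl(\frac dm-\frac d{n+m}\Bigr)+O(\tau^{-1})
=d+O(\tau^{-1}).
\end{equation}
Let $y$ range over a bounded subset of $H$, which lies in $K$ for large $\tau$.
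There are at most $d$ terms with $\ell=a$ in $h(y)$, and each is
$O(\tau^{-1/2})$. In the other terms use $\log(1+u)=u-u^2/2+O(|u|^3)$. For each
$\ell$ the linear terms cancel, because $\sum_jy_j=0$. The remainders add up to
$O(\sum_{\ell<a}c_\ell^3)=O(\tau^{-1/2})$. By \eqref{eq:sumc},
\begin{equation}\label{eq:gauss}
h(y)\to-d|y|^2/2\quad\text{uniformly on bounded subsets of }H.
\end{equation}

\smallskip
\emph{Summation.} By \eqref{eq:gauss}, for large $\tau$ we have $h\le1$ on the unit
ball of $H$ and $h\le-1$ on its unit sphere. For $|y|\ge1$, concavity and $h(0)=0$
give $h(y)\le|y|\,h(y/|y|)\le-|y|$. Thus $e^{h(y)}\le e^{2-|y|}$ on all of $H$.

The set $\Lambda$ is a translate of the lattice $(\sqrt\tau/m)(H\cap\Z^d)$, and
$\sqrt\tau/m\le\tau^{-1/2}$. Tile $H$ by translates of a fundamental cell of
diameter $O(\tau^{-1/2})$, and let $[y]$ be the point of $\Lambda$ in the cell
containing $y$. By \eqref{eq:law}, \eqref{eq:gauss} and dominated convergence,
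\[
\E\varphi(Y)
=\frac{\int_H\varphi([y])\,e^{h([y])}\,\mathrm dy}{\int_He^{h([y])}\,\mathrm dy}
\longrightarrow
\frac{\int_H\varphi(y)\,e^{-d|y|^2/2}\,\mathrm dy}{\int_He^{-d|y|^2/2}\,\mathrm dy}
=\E\varphi(Z).\qedhere
\]
\end{proof}

\subsection{Oscillations between grid points}\label{sec:osc}

Let $\pi_d(t):=\lfloor dt\rfloor/d$.

\begin{proposition}\label{prop:osc}
We have $\limsup_{\tau\to\infty}\E\|X-X\circ\pi_d\|_\infty^4\le243/d$.
\end{proposition}

\begin{proof}
The variables $\xi_k:=\sqrt\tau\,\bigl(\frac{N_k}m-\frac1{n+1}\bigr)$ are
exchangeable and have sum zero. Let $R_k:=\xi_1+\dots+\xi_k$. Given
$\xi_1,\dots,\xi_k$, the remaining variables have equal conditional means, which
add up to $-R_k$. Hence, for $0\le k\le b\le(n+1)/2$,
\[
\E[R_b\mid\xi_1,\dots,\xi_k]=R_k-\frac{b-k}{n+1-k}R_k=\frac{n+1-b}{n+1-k}R_k .
\]
The left-hand side is a martingale in $k$, and the last fraction is at least
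$1/2$. Doob's inequality gives
\begin{equation}\label{eq:doob}
\Bigl\|\max_{k\le b}|R_k|\Bigr\|_4\le2\cdot\tfrac43\|R_b\|_4\le3\|R_b\|_4 .
\end{equation}
By exchangeability, \eqref{eq:doob} holds for the partial sums of any $b$
consecutive $\xi_k$. We apply it to those with
$k/(n+1)\in(\frac{j-1}d,\frac jd]$, whose number is
$a_j\le2(n+1)/d\le(n+1)/2$.

For $s\le t$, the increment $X(t)-X(s)$ differs from the sum of the $\xi_k$ with
$k/(n+1)\in(s,t]$ by at most $\sqrt\tau/(n+1)\le\tau^{-1/2}$. Therefore
\[
\omega_j:=\sup_{(j-1)/d\le t\le j/d}\bigl|X(t)-X\bigl(\tfrac{j-1}d\bigr)\bigr|
\qquad\text{satisfies}\qquad
\|\omega_j\|_4\le3\|Y_j\|_4+4\tau^{-1/2}.
\]
Proposition~\ref{prop:incr} gives $\E Y_j^4\to\E Z_j^4\le3/d^2$, so
$\limsup\E\omega_j^4\le243/d^2$. Finally,
$\|X-X\circ\pi_d\|_\infty^4\le\sum_{j=1}^d\omega_j^4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\Phi$ be bounded and $1$-Lipschitz on $D[0,1]$. It is then also $1$-Lipschitz
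for the uniform distance. Since $X(0)=\U(0)=0$, the step functions $X\circ\pi_d$
and $\U\circ\pi_d$ are the images of $Y$ and $Z$ under the continuous map
$y\mapsto(\sum_{j\le dt}y_j)_{t\in[0,1]}$. Proposition~\ref{prop:incr} thus gives
$\E\Phi(X\circ\pi_d)\to\E\Phi(\U\circ\pi_d)$. Together with
Proposition~\ref{prop:osc}, this yields
\[
\limsup_{\tau\to\infty}\bigl|\E\Phi(X)-\E\Phi(\U)\bigr|
\le(243/d)^{1/4}+\E\bigl|\Phi(\U\circ\pi_d)-\Phi(\U)\bigr|.
\]
As $d\to\infty$ the right-hand side tends to zero, because the paths of $\U$ are
uniformly continuous and $\Phi$ is bounded. \qed

\section{Conclusion}

The Brownian bridge limit of the FCP rests on one fact, the uniform distribution
of the histogram of the conformal $p$-values. This fact gives the product formula
\eqref{eq:law}, which identifies the limit. It also gives exchangeability, which
bounds the oscillations by the increments. The calibration and test samples never
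have to be studied separately. Weighted $p$-values have no comparable uniform law,
and the counting argument does not apply to them as it stands.

\appendix

\section{Proofs of the consequences}\label{app}

Nothing in this appendix is used for Theorem~\ref{thm:main}. Realise the two
i.i.d.\ samples as $S_k=\Fcal^{-1}(1-V_k)$ and $T_i=\Ftest^{-1}(1-U_i)$. For
$1/(n+1)\le t<1$, we have $p_i\le t$ exactly when $T_i$ exceeds the
$\lfloor(n+1)t\rfloor$th largest calibration score, which is
$\Fcal^{-1}(1-Q_n(t))$. Since $F^{-1}(u)>x$ is equivalent to $u>F(x)$, this
happens exactly when $U_i<G(Q_n(t))$. Almost surely no $U_i$ equals any $G(V_k)$,
so
\begin{equation}\label{eq:comp}
\FCP=E_m\circ G\circ Q_n\quad\text{on }[1/(n+1),1),
\end{equation}
while $\FCP=0$ on $[0,1/(n+1))$.

\subsection{Proof of Corollary~\ref{cor:donsker}}

Take uniform scores, so that $G=I$ and $\FCP=E_m\circ Q_n$ on $[0,1]$.

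Fix $n$ and let $m\to\infty$. Then $\tau\to n$. The strong law of large numbers,
applied at the finitely many values of $Q_n$, shows that $X_{n,m}\to\beta_n$
uniformly, almost surely.

Now fix $m$ and let $n\to\infty$. Then $\tau\to m$, and the strong law gives
$p_i\to U_i$ almost surely. The $U_i$ are distinct points of $(0,1)$. So for large
$n$, linear interpolation of $\lambda(0)=0$, $\lambda(U_i)=p_i$ and $\lambda(1)=1$
defines an increasing homeomorphism of $[0,1]$. It tends to $I$ uniformly and
satisfies $\FCP\circ\lambda=E_m$. Hence $X_{n,m}\to\alpha_m$ in $D[0,1]$, almost
surely.

Let $\Phi$ be bounded and continuous, and let $\varepsilon>0$.
Theorem~\ref{thm:main} provides $L$ such that
$|\E\Phi(X_{n,m})-\E\Phi(\U)|\le\varepsilon$ for all $n,m\ge L$. By the two limits
above, the same bound holds for $\beta_n$ when $n\ge L$ and for $\alpha_m$ when
$m\ge L$. \qed

\subsection{Proof of Theorem~\ref{thm:shift}}

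Here we use the same split as \citet{G24}. By Corollary~\ref{cor:donsker} and
independence, $(\alpha_m,\beta_n)$ converges in distribution to $(\U,\V)$. In a
separable metric space, convergence in distribution can be realised as almost sure
convergence \citep[Theorem~6.7]{B99}. Since the limits are continuous, we may
assume that $\alpha_m\to\U$ and $\beta_n\to\V$ uniformly. In particular
$Q_n\to I$ uniformly.

Let $J\subset(0,1)$ be a compact interval. For large $n$ and $t\in J$,
\eqref{eq:comp} and the mean value theorem give
\[
\sqrt\tau\,\bigl(\FCP(t)-G(t)\bigr)
=\sqrt{\tau/m}\;\alpha_m\bigl(G(Q_n(t))\bigr)
+\sqrt{\tau/n}\;G'(\zeta_{n,t})\,\beta_n(t),
\]
with $\zeta_{n,t}$ between $t$ and $Q_n(t)$. We have $\tau/m\to\sigma^2$ and
$\tau/n\to1-\sigma^2$, and $G$ and $G'$ are uniformly continuous on a neighbourhood
of $J$. The right-hand side therefore converges, uniformly on $J$, to
$\sigma\,\U(G(t))+\sqrt{1-\sigma^2}\,G'(t)\V(t)$. \qed

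\end{document}
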